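# The Risk of Mode Clustering with Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizyan, Chen, Singh and Wasserman (2015) suggested giving ambiguous points several labels when their low noise condition for mode clustering fails. We determine how much this helps if each point gets at most $\ell$ labels. We work in a fixed dimension, on an upper level set of a Morse–Smale density. The local minimax risk is exponentially small if and only if no critical point touches more than $\ell$ clusters. Otherwise, for densities with bounded derivatives of all orders, its polynomial rate is given by an explicit measure of overlap between the clusters. We bound the exponent on both sides by the Hessians at those critical points, and identify it under a condition on the fastest flow direction. In the plane we identify it without that condition. In an example with $k$ clusters, $k/2$ labels give the same exponent as two labels and barely improve on one, while $k/2+1$ labels give an arbitrarily high power of $1/n$.

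## 1. Introduction

Mode clustering sends each point up the gradient of a density and labels it by the mode that it reaches. Azizyan, Chen, Singh and Wasserman (2015), hereafter ACSW, gave an exponential bound for the risk over the high density cores of the clusters. To control the total risk they used a low noise condition, which makes the density small on the cluster boundaries. They asked what to do when this condition fails, and proposed letting an ambiguous point belong to several clusters.

In this paper we find how far that proposal can go. Each point receives a list of at most $\ell$ clusters. The risk is the probability that the list misses the true cluster.

Voronoi cells suggest an answer. In general position, $\ell+1$ cells meet in codimension $\ell$. An error $\eta$ in the boundaries should then cost $\eta^\ell$, and $d+1$ labels should always be enough. For mode clusters both guesses are wrong. Any number of clusters can meet at one critical point, and the flow squeezes them into cusps there.

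Let the dimension be fixed, let the density be Morse–Smale, and restrict attention to an upper level set. Call a critical point a *junction* if it touches more than $\ell$ clusters. We prove the following.

1. An exponential bound can hold on the whole level set, locally uniformly in the density, exactly when there are no junctions (Theorem 7).
2. For densities with bounded derivatives of all orders, a simple kernel rule attains the local minimax rate up to an arbitrarily small loss in the exponent. Knowing the density up to a translation would not improve the exponent (Theorems 6 and 7).
3. For such densities this rate is at most $n^{-\kappa/2+o(1)}$, where $\kappa$ is the smallest effective rank (trace over largest eigenvalue) of the positive part of the Hessian at a junction. Equality holds under condition (F) below (Theorem 4).
4. In the plane, for $\ell\ge2$, the junctions are local minima of the density. A junction whose Hessian has condition number $\Lambda$ contributes the exponent $1+1/\Lambda$, $2$ or $1+\Lambda$ in place of $\kappa$, and we determine which (Theorem 9).

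*Outline.* Section 2 defines the problem and Section 3 defines the estimator. Section 4 has the main results. We prove a stability inequality in Section 4.1, study the junctions in Section 4.2 and bound the risk in Section 4.3. Section 4.4 treats densities with three derivatives and Section 4.5 treats the plane. Section 5 gives an example and Section 6 concludes.

*Related Work.* The closest result is that of Chen, Genovese and Wasserman (2017). Under regularity conditions, they showed that the cluster boundaries move by $O(\eta)$ in Hausdorff distance when the gradient moves by $\eta$. They deduced a risk bound for one label. Casa, Chacón and Menardi (2020) analyzed the risk in one dimension, and Arias-Castro and Qiao (2026) gave confidence bands for gradient lines. Soft assignments for mode clustering appear in Li, Ray and Lindsay (2007) and Chen, Genovese and Wasserman (2016). Label sets with coverage guarantees are studied by Sadinle, Lei and Wasserman (2019) for classification and by Hur, Nath and Allen (2026) for clustering. We know of no earlier rates for mode clustering with lists of size $\ell\ge2$.

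Several ideas come from dynamical systems. Our overlap is related to the uncertainty exponent of Grebogi et al. (1983) and the basin entropy of Daza et al. (2016). Lemma 2 combines the volume estimates of Bowen and Ruelle (1975) with the disc arguments used in shadowing (Pilyugin, 1999).

*Notation:* The Hessian of $p$ is $H$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We write $|A|$ for Lebesgue measure, $A^r$ for the closed $r$-neighborhood of $A$ and $B(x,r)$ for a closed ball. The symbols $\preceq,\succeq,\asymp$ hide positive constants, and $C$ may change from line to line. Constants may depend on $p$, $d$, $\ell$ and the level set.

## 2. Mode Clustering and Lists

### 2.1 Morse Theory

The flow $\pi_x(t)$ solves $\pi_x'=\nabla p(\pi_x)$ with $\pi_x(0)=x$. Let $f(x)=\pi_x(1)$. For a critical point $c$, the manifolds $W^s(c)$ and $W^u(c)$ consist of the points whose flow tends to $c$ as $t\to\infty$ and $t\to-\infty$, respectively. We assume the following throughout.

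**(A)** The density $p$ on $\mathbb R^d$ has bounded continuous derivatives up to order three. The number $t_0\in(0,\sup p)$ is a regular value, and $\mathcal K=\{p\ge t_0\}$. The critical points in $\mathcal K$ are non-degenerate, and their stable and unstable manifolds meet transversally.

The set $\mathcal K$ is compact, and "critical point" will mean one in $\mathcal K$. Fix $t_1\in(0,t_0)$ such that $[t_1,t_0]$ contains only regular values, and let $\mathcal K'=\{p\ge t_1\}$. The modes are $m_1,\dots,m_k$ and the clusters are the open sets $\mathcal C_j=W^s(m_j)$.

At a critical point $c$, let $E^u$ and $E^s$ be the positive and negative eigenspaces of $H(c)$. If $c$ is not a mode, let $\sigma(c)$ be the sum of the positive eigenvalues and let $\lambda_*(c)$ be the smallest of them. We use four standard facts. For the first three see Palis and de Melo (1982) and Banyaga and Hurtubise (2004). The last is due to Hartman (1960).

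- **(M1)** There is a $C^2$ chart $(u,s)\in E^u\times E^s$ centered at $c$, with identity derivative at $c$, in which the local unstable and stable manifolds are $\{s=0\}$ and $\{u=0\}$.
- **(M2)** If $x\in W^s(c)$ and $E$ is a complement of $T_xW^s(c)$, then $Df^i(x)E\to E^u$.
- **(M3)** Under (A), $c\in\overline{\mathcal C_j}$ if and only if $W^u(c)$ meets $\mathcal C_j$.
- **(M4)** Near a zero where all its eigenvalues are positive, a $C^2$ vector field has a flow that is $C^1$-conjugate to the linearized flow.

Let $\mathcal N_\rho$ be the set of $C^2$ functions $q$ such that $q-p$ and its first two derivatives are bounded by $\rho$. For small $\rho$, the flow $\pi^q$ of such a $q$ preserves $\mathcal K'$. In $\mathcal K'$ it has one critical point near each critical point of $p$, of the same index, and no others. Its clusters $\mathcal C_j(q)$ therefore inherit the labels $1,\dots,k$.

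The time-one map $f_q$ is within $C\rho$ of $f$ in $C^1$. Also $\sup\|f_q-f_{\tilde q}\|\le C\sup\|\nabla q-\nabla\tilde q\|$.

### 2.2 Lists

A *list rule* uses the data to choose, for each $x\in\mathcal K$, a set $S(x)\subset\{1,\dots,k\}$ with at most $\ell$ elements. When $X_1,\dots,X_n$ are drawn from $q$, its loss and risk are
$$
L(S,q)=\sum_j\int_{\mathcal K\cap\mathcal C_j(q)}I\bigl(j\notin S(x)\bigr)\,q(x)\,dx,\qquad R(S,q)=\mathbb E\,L(S,q).
$$
For $\ell=1$, $2L$ bounds the probability that two new points fall in $\mathcal K$ and are wrongly joined or separated.

Let
$$
v_j(x,r)=\frac{|\mathcal C_j\cap B(x,r)|}{|B(x,r)|},
$$
and let $v_{(\ell+1)}(x,r)$ be the $(\ell+1)$-th largest of these numbers, or $0$ if $\ell\ge k$. The *overlap* is
$$
\Omega_\ell(r)=\int_{\mathcal K}v_{(\ell+1)}(x,r)\,dx .
$$
The set $\mathcal J_\ell$ of *junctions* consists of the critical points that lie in the closures of more than $\ell$ clusters.

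## 3. Estimated Lists

Let $\hat p_h(x)=(nh^d)^{-1}\sum_iK((x-X_i)/h)$ and choose a radius $r$. Start the gradient flow of $\hat p_h$ at a uniform random point of $B(x,r)$. The *jitter rule* $\hat S(x)$ lists the $\ell$ modes most likely to be reached. If fewer than $\ell$ modes have positive probability, it lists just those. The rule does not use $p$. To score it, we give each estimated mode the label of the nearest $m_j$.

We use either the Gaussian kernel or a *flat-top* kernel, meaning a real Schwartz function whose Fourier transform $\mathcal FK$ equals one near the origin. With the Gaussian kernel and three bounded derivatives, the biases of $\hat p_h$, $\nabla\hat p_h$ and $\nabla^2\hat p_h$ are $O(h^2)$, $O(h^2)$ and $O(h)$. With a flat-top kernel and bounded derivatives of all orders, they are smaller than every power of $h$.

**Lemma 1.** *For either kernel, $h\le1$ and $t>0$, with probability at least $1-e^{-t^2}$, the function $\hat p_h-\mathbb E\hat p_h$ and its first two derivatives are bounded by $C(1+t)n^{-1/2}h^{-d-2}$.*

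**Proof.** Let $\varphi_n$ and $\varphi$ be the empirical and true characteristic functions. By Fourier inversion, all three are bounded by
$$
C\int(1+\|\omega\|^2)\,|\mathcal FK(h\omega)|\,|\varphi_n(\omega)-\varphi(\omega)|\,d\omega .
$$
This has mean $O(n^{-1/2}h^{-d-2})$, and changing one observation changes it by $O(n^{-1}h^{-d-2})$. Apply McDiarmid's inequality. ∎

## 4. Bounding the Risk

### 4.1 Stability

Clusters can be very thin near a junction. We therefore need to control their local volumes, which a Hausdorff bound does not do.

For a subspace $E$, an *$(E,\tau)$-graph* is the graph of a $\tau$-Lipschitz map from a Borel subset of $E$ to $E^\perp$. Integrals over a graph, and its volume $\mathrm{vol}$, refer to Lebesgue measure on the projection to $E$ (counting measure if $E=\{0\}$). A *disc* of radius $R$ is a graph over a ball of radius $R$. Its *center* is the point above the center of the ball.

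We use the following observation about a map $\Phi$ whose derivative on a convex set is close to an invertible matrix $G$.

**(G)** $\Phi$ takes graphs of small slope over $E$ to graphs of small slope over $GE$. It changes volumes by bounded factors. The image of a disc of radius $R$ and center $z$ contains a disc of radius $\succeq R$ and center $\Phi(z)$.

Indeed, the map induced on the projections is $G|_E$ plus a map with a small Lipschitz constant, so the Lipschitz inverse function theorem applies.

Near a critical point $c$ that is not a mode we can be more precise. Work in the chart (M1), and let $N=\{\|u\|\le b,\|s\|\le b\}$. Fix $\mu<1$ with $e^{-|\lambda|}<\mu$ for every eigenvalue $\lambda$ of $H(c)$, and fix $\zeta>0$. Let $g=(g_u,g_s)=f_q$ with $q\in\mathcal N_\rho$.

If $b$ and then $\rho$ are small, $Dg$ is as close as we wish to $e^{H(c)}$ on $2N$. Since $f$ preserves $\{s=0\}$, we also have $\|\partial_ug_s\|\le C(\|s\|+\rho)$. Hence, on $2N$:

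- **(L1)** $\|g_s(u,s)\|\le\mu\|s\|+C\rho$.
- **(L2)** For $\tau\le1$, $g$ maps an $(E^u,\tau)$-graph $\Gamma$ to a graph of slope at most $\min\{1,\ \mu\tau+C(\sup_\Gamma\|s\|+\rho)\}$.
- **(L3)** On such graphs $g$ multiplies volumes by a factor between $e^{\sigma(c)-\zeta}$ and $e^{\sigma(c)+\zeta}$. The image of a disc of radius $R$ and center $z$ contains a disc of radius $R/\mu$ and center $g(z)$.

A *weight* is a bounded continuous function $a\ge0$ that vanishes near the modes and satisfies $0<a(c)<\sigma(c)$ at every other critical point. Given a weight, let
$$
T_q(x)=\int_0^\infty a(\pi_x^q(t))\,dt.
$$

**Lemma 2.** *For each weight there are $\rho,C>0$ with the following property. Let $q,\tilde q\in\mathcal N_\rho$ and $0<\eta\le\rho$, with $\sup\|\nabla q-\nabla\tilde q\|\le\eta$. Then, for every $j$ and every Borel set $A\subset\mathcal K'$,*
$$
\int_{\mathcal K'}e^{T_q}\le C,\qquad \int_{A\cap\mathcal C_j(q)}e^{-T_q}\le C\,|A^{C\eta}\cap\mathcal C_j(\tilde q)|.
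$$

**Proof.** The proof has four steps.

*1. Good pairs.* Call $(x,E)$ *good* if there are $\tau,\rho,C>0$ such that the following hold for all $q,\tilde q,\eta,j$ as in the lemma and all $(E,\tau)$-graphs $\Gamma,\tilde\Gamma\subset B(x,\tau)$.

(a) $\int_\Gamma e^{T_q}\le C$.

(b) If every point of $\Gamma$ is within $\eta$ of the center of a disc of radius $C\eta$ contained in $\tilde\Gamma$, then
$$
\int_{\Gamma\cap\mathcal C_j(q)}e^{-T_q}\le C\,\mathrm{vol}(\tilde\Gamma\cap\mathcal C_j(\tilde q)).
$$

By (G), goodness is an open condition on $(x,E)$ and does not depend on the chart. It has two further properties.

First, if $(f(x),Df(x)E)$ is good, then so is $(x,E)$. To see this, apply $f_q$ to $\Gamma$ and $f_{\tilde q}$ to $\tilde\Gamma$. Labels are preserved and $T_q$ changes by at most $\sup a$. Volumes, distances to centers and radii change by bounded factors. Now use goodness with a fixed multiple of $\eta$.

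Second, if $(x,E)$ is good and $E\subset E'$, then $(x,E')$ is good. Slice two graphs over $E'$ by fixing the coordinate in $E'\cap E^\perp$. The slices are graphs over $E$ with the same slope bound. Under the hypothesis of (b), each point in a slice of $\Gamma$ is within $2\eta$ of the center of a disc of radius $(C-1)\eta$ in the corresponding slice of $\tilde\Gamma$. Enlarge $C$ and apply Fubini's theorem.

*2. The induction.* Suppose that $(c,E^u)$ is good. Then $(x,E)$ is good whenever $x\in W^s(c)$ and $E+T_xW^s(c)=\mathbb R^d$. This follows by choosing a complement of $T_xW^s(c)$ inside $E$ and using (M2) and step 1.

It is therefore enough to prove that $(c,E^u)$ is good for every $c$. Then $(x,\mathbb R^d)$ is good for all $x\in\mathcal K'$. Cover $\mathcal K'$ by finitely many of the balls $B(x,\tau/2)$. The first inequality follows from (a). The second follows from (b) with $\Gamma=A\cap B(x,\tau/2)$ and $\tilde\Gamma=\Gamma^{C\eta}$.

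At a mode we have $E^u=\{0\}$. A small ball around it lies in the corresponding cluster of every $q\in\mathcal N_\rho$, and $T_q=0$ there. So the pair is good.

Treat the other critical points in decreasing order of $p(c)$. Every $y\in W^u(c)\setminus\{c\}$ flows to a higher critical point. By transversality and induction, $(y,T_yW^u(c))$ is good. Choose $\zeta$ with
$$
3\zeta<\min\{a(c),\ \sigma(c)-a(c)\},
$$
choose $N$ accordingly, and let $Y=\{(u,0):b\le\|u\|\le2e^{\lambda_1(c)}b\}$. A finite cover of $Y$, used as above, gives $\tau_Y$ and $C_Y$ such that, for small $\rho$, (a) and (b) hold with constant $C_Y$ for all $(E^u,\tau_Y)$-graphs in $Y^{\tau_Y}$.

*3. Proof of (a) at $c$.* Let $g=f_q$, and let $\Gamma$ be an $(E^u,1)$-graph in a small ball around $c$. Let $\Gamma_M$ consist of its points whose orbit first leaves $N$ at step $M$. The points that never leave have volume zero, by (L3).

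By shrinking the ball and $\rho$, we may assume that $\Gamma_M$ is empty unless $M$ exceeds any given constant. Then (L1) and (L2) show that $g^M\Gamma_M$ is an $(E^u,\tau_Y)$-graph within $\tau_Y/2$ of $Y$.

If $b$ and $\rho$ were chosen small enough, then $T_q(y)-T_q(g^My)$ is within $M\zeta$ of $Ma(c)$ on $\Gamma_M$. By (L3),
$$
\int_{\Gamma_M}e^{T_q}\le e^{M(a(c)-\sigma(c)+2\zeta)}\int_{g^M\Gamma_M}e^{T_q}\le C_Ye^{-M\zeta}.
$$
Sum over $M$.

*4. Proof of (b) at $c$.* Let $\tilde g=f_{\tilde q}$, $y\in\Gamma_M$ and $y_i=g^iy$. We construct discs $D_0,\dots,D_M$ of radius $R\eta$ with
$$
D_0\subset\tilde\Gamma,\qquad D_{i+1}\subset\tilde gD_i,
$$
whose centers $z_i$ have the same $u$-coordinates as the $y_i$. If $C\ge R+1$ in (b), then $D_0$ exists and $\|z_0-y_0\|\le2\eta$.

Suppose $D_i$ has been constructed. The vector $z_i-y_i$ lies in $E^s$, and $\|\tilde gy_i-y_{i+1}\|\preceq\eta$. So the norms of the two components of $\tilde gz_i-y_{i+1}$ add up to at most $\mu\|z_i-y_i\|+C'\eta$. As $\tilde gD_i$ has slope at most one, this also bounds $\|z_{i+1}-y_{i+1}\|$.

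These bounds stay below $C_1\eta$, where $C_1\geq 2$ does not depend on $R$. By (L3), $D_{i+1}$ exists if $R/\mu-C_1\ge R$. Fix such an $R\ge C_YC_1$. For small $\rho$, we have $D_i\subset2N$ for $i<M$, and $D_M\subset Y^{\tau_Y}$.

Let $\tilde\Gamma_M$ consist of the points of $\tilde\Gamma$ whose $\tilde g$-orbit lies in $2N$ before step $M$ and in $Y^{\tau_Y}$ at step $M$. As in step 3, $\tilde g^M\tilde\Gamma_M$ is an $(E^u,\tau_Y)$-graph. It contains $D_M$ for every $y\in\Gamma_M$. Apply (L3), then (b) near $Y$ with $C_1\eta$ in place of $\eta$, then (L3) again:
$$
\begin{aligned}
\int_{\Gamma_M\cap\mathcal C_j(q)}e^{-T_q}
&\le C_Ye^{-M(a(c)+\sigma(c)-2\zeta)}\,\mathrm{vol}\bigl(\tilde g^M\tilde\Gamma_M\cap\mathcal C_j(\tilde q)\bigr)\\
&\le C_Ye^{-M(a(c)-3\zeta)}\,\mathrm{vol}\bigl(\tilde\Gamma\cap\mathcal C_j(\tilde q)\bigr).
\end{aligned}
$$
Sum over $M$. ∎

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $\rho,C>0$ such that, for $q,\tilde q,\eta,A,j$ as in Lemma 2,*
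$$
|A\cap\mathcal C_j(q)|^{1+\epsilon}\le C\,|A^{C\eta}\cap\mathcal C_j(\tilde q)|.
$$

**Proof.** Fix a weight $a$. By Hölder's inequality,
$$
|A\cap\mathcal C_j(q)|^{1+\epsilon}\le\Bigl(\int_{A\cap\mathcal C_j(q)}e^{-\epsilon T_q}\Bigr)\Bigl(\int_{\mathcal K'}e^{T_q}\Bigr)^{\epsilon}.
$$
Apply Lemma 2 to the weights $\epsilon a$ and $a$. ∎

### 4.2 The Junctions

When there are junctions, define
$$
\underline\kappa_\ell=\min_{c\in\mathcal J_\ell}\frac{\sigma(c)}{\lambda_1(c)},\qquad \overline\kappa_\ell=\min_{c\in\mathcal J_\ell}\frac{\sigma(c)}{\lambda_*(c)}.
$$
The following condition on a junction $c$ says that $\ell+1$ clusters can be reached by moving in the fastest directions alone.

**(F)** There are $y_0,\dots,y_\ell\in W^u(c)$, in different clusters, such that $\|\pi_{y_\alpha}(-t)-\pi_{y_0}(-t)\|=O(e^{-\lambda_1(c)t})$ as $t\to\infty$ for each $\alpha$.

**Theorem 4.** *The following hold as $r\to0$.*

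1. *If $\mathcal J_\ell$ is empty, then $\Omega_\ell(r)=0$ for small $r$.*
2. *Otherwise, $r^{\overline\kappa_\ell+o(1)}\le\Omega_\ell(r)\le r^{\underline\kappa_\ell-o(1)}$.*
3. *If a junction attaining $\underline\kappa_\ell$ satisfies (F), then $\Omega_\ell(r)=r^{\underline\kappa_\ell+o(1)}$.*

**Proof.** *1.* Let $J$ be the set of points of $\mathcal K$ in the closures of more than $\ell$ clusters. It is compact and forward invariant, so it is empty if $\mathcal J_\ell$ is. For every open $U\supset J$, compactness gives $\delta>0$ such that $B(z,\delta)$ meets at most $\ell$ clusters whenever $z\in\mathcal K\setminus U$. Taking $U=\emptyset$ proves part 1.

*2, upper bound.* Let $0<\gamma<\underline\kappa_\ell$. Choose $U\supset J$ whose closure contains no critical points other than junctions. For small $\zeta$ there is a weight with $a\ge\gamma(\lambda_1+\zeta)$ on $U$. Shrink $\delta$ so that $\lambda_1$ varies by at most $\zeta$ on $\delta$-balls and the modes are more than $2\delta$ apart.

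Suppose that $x\in\mathcal K$ and that $B(x,r)$, with $r<\delta$, meets more than $\ell$ clusters. The same is then true of its image under the flow. As long as this image lies in $B(\pi_x(t),\delta)$, we have $\pi_x(t)\in U$, and so
$$
\frac{d}{dt}\|\pi_y(t)-\pi_x(t)\|\le\frac{a(\pi_x(t))}{\gamma}\,\|\pi_y(t)-\pi_x(t)\|,\qquad y\in B(x,r).
$$
The image must eventually leave that ball, because its points go to different modes. Hence $e^{T_p(x)}\ge(\delta/r)^\gamma$. By Lemma 2 and Markov's inequality, such $x$ have volume $O(r^\gamma)$.

*2, lower bound.* Fix a junction $c$, a small $\zeta$ and the box $N$. We work in the chart, with $q=p$, and drop the argument $c$. By (M3) there are $y_0,\dots,y_\ell\in W^u(c)$ in distinct clusters $\mathcal C_{j_0},\dots,\mathcal C_{j_\ell}$. Flow them backward for a common time, so that they lie in $\{s=0,\|u\|\le b/2\}$.

Let $G_\alpha$ be the set of points with $\|s\|\le\delta$ whose orbit stays in $N$ for $M$ steps and whose $M$-th iterate has $u$-coordinate within $\delta$ of $y_\alpha$. For a small fixed $\delta$, (L1) gives $G_\alpha\subset\mathcal C_{j_\alpha}$.

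Consider a horizontal disc of radius $b$ in $N$. By (L3) and the invariance of $\{u=0\}$, the part of it that stays in $N$ is mapped by $f^M$ onto a disc of radius $b$. So each slice of $G_\alpha$ at a level $\|s\|\le\delta$ has volume $\succeq e^{-M(\sigma+\zeta)}$. In particular,
$$
|G_\alpha|\succeq e^{-M(\sigma+\zeta)}.\tag{1}
$$

For small $b$, each step in $N$ multiplies $\|u\|$ by at least $e^{\lambda_*-\zeta}$. Thus $\|u\|\le be^{-M(\lambda_*-\zeta)}$ on $G_\alpha$. Take the least $M$ for which this bound is at most $r/8$, and let $d_u=\dim E^u$.

If $x=(u,s)$ has $\|u\|\le r/8$ and $\|s\|\le\delta/2$, then $B(x,r)$ contains the slices of every $G_\alpha$ at all levels within $r/8$ of $s$. So $v_{(\ell+1)}(x,r)\succeq r^{-d_u}e^{-M(\sigma+\zeta)}$. These $x$ have volume $\asymp r^{d_u}$. Hence $\Omega_\ell(r)\succeq r^{(\sigma+\zeta)/(\lambda_*-\zeta)}$, and $\zeta$ is arbitrary.

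*3.* Use the same construction with the points given by (F). Put
$$
y^\alpha_i=f^{i-M}y_\alpha,\qquad \Delta_i=y_i^\alpha-y_i^0,\qquad \theta_\alpha=\Delta_0,\qquad \beta_i=\mu^i+\mu^{M-i}.
$$
Then $\|\Delta_i\|\le Ce^{-\lambda_1(M-i)}$ and $\|y_i^\alpha\|\le C\beta_i$. We claim that, with $C$ independent of $\delta$ and $M$,
$$
\|f^M(x+\theta_\alpha)-y_\alpha\|\le C\delta\quad\text{for all }x\in G_0.\tag{2}
$$

Write $x_i=f^ix=(u_i,s_i)$. We have $\|s_i\|\le\delta\mu^i$ and
$$
\|u_i-y_i^0\|\le\mu\|u_{i+1}-y_{i+1}^0\|+\|s_i\|.
$$
So $\|x_i-y_i^0\|\le C\delta\beta_i$.

Let $w_i=f^i(x+\theta_\alpha)-x_i-\Delta_i$. Then $w_0=0$ and
$$
\begin{aligned}
w_{i+1}={}&\bigl[f(x_i+\Delta_i+w_i)-f(x_i+\Delta_i)\bigr]\\
&+\bigl[f(x_i+\Delta_i)-f(x_i)-f(y_i^0+\Delta_i)+f(y_i^0)\bigr].
\end{aligned}
$$
The map $f$ is $C^2$ and $\|Df(0)\|=e^{\lambda_1}$. Therefore, as long as $\|w_i\|\le b\mu^{M-i}/4$,
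$$
\|w_{i+1}\|\le(e^{\lambda_1}+C\beta_i)\|w_i\|+C\delta\beta_i\|\Delta_i\|.
$$
Since $\sum_i\beta_i$ is bounded, this gives $\|w_i\|\le C\delta e^{-\lambda_1(M-i)}$. For small $\delta$ the proviso thus holds at every step, and (2) follows.

Hence $G_0+\theta_\alpha\subset\mathcal C_{j_\alpha}$ for a small fixed $\delta$. Choose $M$ with $e^{-M\lambda_1}\asymp r$ and all $\|\theta_\alpha\|\le r/8$. Then
$$
v_{(\ell+1)}(x,r)\succeq r^{-d}\,|G_0\cap B(x,r/8)|.
$$
Integrating and using (1), we get $\Omega_\ell(r)\succeq|G_0|\succeq r^{(\sigma+\zeta)/\lambda_1}$. ∎

**Remark:** By (M4), the flow on $W^u(c)$ is conjugate to the linear flow on $E^u$. Condition (F) holds if some translate of the top eigenspace meets $\ell+1$ clusters. In particular, it holds at a junction whose positive eigenvalues are all equal.

For $\ell=2$ it also holds if $\lambda_1$ is simple and the two flow lines that leave $c$ along the top eigenvector $e_1$ end at different modes. Indeed, for large $|t|$, the backward flow carries $y+te_1$ close to $\pm e_1$. So every line parallel to $e_1$ meets those two clusters, and we choose $y$ in a third.

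**Remark:** A second label always improves the exponent. By (M3), a point of $\mathcal J_2$ has at least two positive eigenvalues, so $\underline\kappa_2>1$ if $\mathcal J_2$ is not empty.

On the other hand, $\underline\kappa_1=\overline\kappa_1=1$ if $\mathcal J_1$ is not empty. To see this, take a highest $c\in\mathcal J_1$. If $\dim E^u\ge2$, then $W^u(c)\setminus\{c\}$ is connected, is covered by the closures of the clusters, and meets two clusters. It then contains a point of two closures, which flows to a higher junction. So $\dim E^u=1$.

### 4.3 Upper and Lower Bounds

We first bound the loss deterministically.

**Theorem 5.** *For every $\epsilon\in(0,1)$ there are $\rho,C>0$ with the following property. Let $0<r\le\rho$. Let $q,\tilde q\in\mathcal N_\rho$ have gradients uniformly within $r/C$ of $\nabla p$, and let $q$ be a density. Then the jitter rule $\tilde S$ computed from $\tilde q$ satisfies*
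$$
L(\tilde S,q)\le Cr^{-\epsilon}\,\Omega_\ell(3r)^{1-\epsilon}.
$$

**Proof.** We use Theorem 3 with a small exponent $\epsilon'$. Take $C$ so large that the neighborhoods in that theorem have radius at most $r/2$. Cover $\mathcal K$ by $O(r^{-d})$ grid cubes of diameter $r/2$.

Fix $j$. Call a cube $Q$ *bad* if $w_Q=|Q\cap\mathcal C_j(q)|$ is positive and $j\notin\tilde S(x_Q)$ for some $x_Q\in Q\cap\mathcal K$. The $j$-th term of the loss is at most a constant times the sum of $w_Q$ over the bad cubes.

For a bad cube, Theorem 3 gives
$$
|B(x_Q,r)\cap\mathcal C_j(\tilde q)|\succeq w_Q^{1+\epsilon'}.
$$
Since $j$ was not listed, $\ell$ other labels satisfy the same inequality. Apply Theorem 3 again, to the pair $(\tilde q,p)$. For each of these $\ell+1$ labels $i$,
$$
|B(x_Q,2r)\cap\mathcal C_i|\succeq w_Q^{\gamma},\qquad\gamma=(1+\epsilon')^2.
$$
So $v_{(\ell+1)}(x,3r)\succeq r^{-d}w_Q^\gamma$ on $B(x_Q,r)\cap\mathcal K$. These sets have volume $\succeq r^d$, because $\mathcal K$ has a smooth boundary. Each point lies in a bounded number of them. Therefore $\sum w_Q^\gamma\preceq\Omega_\ell(3r)$, and Hölder's inequality gives
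$$
\sum w_Q\preceq r^{-d(1-1/\gamma)}\,\Omega_\ell(3r)^{1/\gamma}.
$$
Take $\epsilon'$ small. ∎

For the lower bound we translate $p$. Let $\chi\ge0$ be smooth, equal to one on $\mathcal K'$, and compactly supported in $\{p>0\}$. For small $\theta\in\mathbb R^d$ define the density
$$
p_\theta=p+\chi\,\bigl[p(\cdot-\theta)-p-\nu(\theta)\bigr],
$$
where the constant $\nu(\theta)$ makes the integral one. The *local minimax risk* is
$$
R_n^*=\inf_S\ \sup_{\|\theta\|\le n^{-1/2}}R(S,p_\theta).
$$
The infimum is over all list rules, including those that know $p$.

**Theorem 6.** *$R_n^*\succeq\Omega_\ell(n^{-1/2})$.*

**Proof.** On $\mathcal K'$ we have $\nabla p_\theta=\nabla p(\cdot-\theta)$. So, for $x\in\mathcal K$ and small $\theta$, we have $x\in\mathcal C_j(p_\theta)$ if and only if $x-\theta\in\mathcal C_j$.

Also $\log(p_\theta/p)=\theta^T\psi+O(\|\theta\|^2)$ uniformly, where $\psi$ is bounded and $\int\psi p=0$. Under $p$, the event $\|\sum_i\psi(X_i)\|\le C\sqrt n$ has probability at least $1/2$. On this event, the likelihood ratios of all $p_\theta$ with $\|\theta\|\le n^{-1/2}$ are bounded below by one positive constant.

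Let $\theta$ be uniform on $B(0,n^{-1/2})$. Any fixed list of size $\ell$ misses the cluster of $x-\theta$ with probability at least $v_{(\ell+1)}(x,n^{-1/2})$. Integrate over the event above and over $x\in\mathcal K$, where $p_\theta\ge t_0/2$. ∎

**Theorem 7.**

1. *If $\mathcal J_\ell$ is empty, the jitter rule with the Gaussian kernel and suitable fixed $h$ and $r$ has risk at most $e^{-b_0n}$, for some $b_0>0$ and all large $n$. This holds uniformly over $\|\theta\|\le n^{-1/2}$.*
2. *If $\mathcal J_\ell$ is not empty, then $R_n^*\ge n^{-\overline\kappa_\ell/2-o(1)}$.*
3. *Suppose that $\mathcal J_\ell$ is not empty and that $p$ has bounded derivatives of all orders. Let $0<\epsilon<1/2$. With a flat-top kernel, $h=n^{-\epsilon/(d+4)}$ and $r=n^{-1/2+\epsilon}/3$, we have for large $n$*
$$
\Omega_\ell(n^{-1/2})\preceq R_n^*\le\sup_{\|\theta\|\le n^{-1/2}}R(\hat S,p_\theta)\le n^\epsilon\,\Omega_\ell(n^{-1/2+\epsilon}).
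$$
*In particular, if $\Omega_\ell(r)=r^{\kappa+o(1)}$, then $R_n^*=n^{-\kappa/2+o(1)}$.*

**Proof.** *1.* Fix a small $r$ with $\Omega_\ell(3r)=0$. Then fix $h$ so that the biases are much smaller than $\rho$ and $r/C$. By Lemma 1, with $t$ a small multiple of $\sqrt n$, Theorem 5 applies to $q=p_\theta$ and $\tilde q=\hat p_h$ except with probability $e^{-b_0n}$. When it applies, the loss is zero.

*2.* Combine Theorems 4 and 6.

*3.* Use Lemma 1 with $t=1/h$. Except with probability $\exp(-h^{-2})$, the errors in $\hat p_h$ and its first two derivatives are $O(n^{-1/2}h^{-d-3})=o(r)$. So for each $\epsilon'\in(0,1)$, Theorem 5 bounds the risk by
$$
Cr^{-\epsilon'}\Omega_\ell(3r)^{1-\epsilon'}+\exp(-h^{-2}).
$$
By Theorem 4, $\Omega_\ell(3r)$ is at least a fixed negative power of $n$. Taking $\epsilon'$ small gives the upper bound. The lower bound is Theorem 6. ∎

### 4.4 Densities with Three Derivatives

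ACSW assume three derivatives and use the Gaussian kernel. We now give the corresponding bound and a case in which it is sharp. Let $h=n^{-1/(d+6)}$. Let $\mathcal Q_n$ be the set of $C^3$ densities $q$ with $\sup\|\nabla^i(q-p)\|\le h^{3-i}$ for $i=0,1,2,3$.

**Theorem 8.** *Suppose that $\mathcal J_\ell$ is not empty.*

1. *The jitter rule with the Gaussian kernel, bandwidth $h$ and $r=h^2\log^2n$ has risk at most $n^{-2\underline\kappa_\ell/(d+6)+o(1)}$, uniformly over $\mathcal Q_n$.*
2. *Suppose that $\underline\kappa_\ell$ is attained at a local minimum $c$ that satisfies (F) and $\lambda_1(c)<2\lambda_d(c)$. Then*
$$
\inf_S\sup_{q\in\mathcal Q_n}R(S,q)=n^{-2\underline\kappa_\ell/(d+6)+o(1)}.
$$

**Proof.** *1.* The standard deviation bounds for kernel estimators give $\sup\|\nabla^i(\hat p_h-q)\|\preceq h^{3-i}\log n$ for $i=1,2$, and $\sup|\hat p_h-q|=o(1)$, except with probability smaller than every power of $n$ (Giné and Guillou, 2002; ACSW, Lemma 1). Apply Theorems 5 and 4.

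*2.* Take $c=0$. At a minimum the chart can be the identity. Use $G_0$ and $\theta_\alpha$ from the proof of Theorem 4, with $\zeta$ so small that $\lambda_1+\zeta<2(\lambda_d-\zeta)$. Choose $M$ with $e^{-M\lambda_1}\asymp h^2$ and $\|\theta_\alpha\|\le c_1h^2$, where $c_1$ is a small constant.

Let $\chi_0\ge0$ be smooth, equal to one on $B(0,1)$ and supported in $B(0,2)$. Define
$$
q_\alpha=p+\chi_0(\cdot/h)\,\bigl[p(\cdot+\theta_\alpha)-p-\nu_\alpha\bigr],
$$
where $\nu_\alpha$ makes the integral one. On $B(0,2h)$ the bracket is $O(c_1h^3)$, its first two derivatives are $O(c_1h^2)$, and its third derivative is $o(1)$.

So $q_\alpha\in\mathcal Q_n$ for small $c_1$, and $\int(q_\alpha-p)^2/p=O(c_1^2/n)$. The $\ell+1$ product measures are then so close in total variation that $\int\min_\alpha q_\alpha^{\otimes n}\ge1/2$.

We claim that $G_0\subset\mathcal C_{j_\alpha}(q_\alpha)$ for large $n$. A point $x\in G_0$ has $\|x\|\le be^{-M(\lambda_d-\zeta)}=o(h)$. Until it reaches radius $h$, its $q_\alpha$-flow is the $p$-flow of $x+\theta_\alpha$, shifted by $-\theta_\alpha$. Both flows move outward and pass radius $3h$ within a bounded further time. By Gronwall's inequality they are then $O(h^2)$ apart, and from there on both follow $\nabla p$.

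The time remaining until $M$ is at most $\log(1/h)/(\lambda_d-\zeta)+O(1)$. So their distance at time $M$ is
$$
O\bigl(h^{2-(\lambda_1+\zeta)/(\lambda_d-\zeta)}\bigr)=o(1).
$$
By (2), the $q_\alpha$-flow is then near $y_\alpha$. It cannot return to $B(0,2h)$, where $p$ is lower. This proves the claim.

At each $x\in G_0$, every list misses one of $j_0,\dots,j_\ell$. By (1),
$$
\sum_\alpha R(S,q_\alpha)\succeq|G_0|\succeq h^{2(\sigma+\zeta)/\lambda_1}.
$$
Since $\zeta$ is arbitrary, the result follows. ∎

**Remark:** The effective rank plays the role that the low noise exponent plays in ACSW: the estimation error is raised to that power. Here the density on the boundaries need not be small.

### 4.5 Two Dimensional Analysis

Let $d=2$ and $\ell\ge2$. By (M3), a saddle touches at most two clusters, so every junction $c$ is a local minimum. Let $\Lambda=\lambda_1(c)/\lambda_2(c)$.

If $\Lambda>1$, exactly two flow lines leave $c$ tangent to the top eigenvector. Together with $c$ they form the *fast curve*, which cuts a small neighborhood of $c$ into two sides. Count the clusters that meet each side, and let $k_1$ be the larger count. Let $k_0$ be the number of clusters whose closure contains one of the two flow lines. Define
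$$
\kappa_\ell(c)=\begin{cases}1+1/\Lambda&\text{if }\Lambda=1\text{ or }\ell<k_1,\\ 2&\text{if }\Lambda>1\text{ and }k_1\le\ell<k_0,\\ 1+\Lambda&\text{otherwise.}\end{cases}
$$
The middle case can occur only if one of the two flow lines ends at a saddle.

**Theorem 9.** *Let $d=2$, $\ell\ge2$ and $\mathcal J_\ell\ne\emptyset$. Put $\kappa_\ell=\min_{c\in\mathcal J_\ell}\kappa_\ell(c)$. Then $\Omega_\ell(r)\asymp r^{\kappa_\ell}$ for small $r$. If $p$ has bounded derivatives of all orders, then $R_n^*=n^{-\kappa_\ell/2+o(1)}$.*

**Proof.** *1. Reduction.* A point in the closures of more than $\ell$ clusters flows to a junction. Junctions are minima, so the point is itself a junction. Thus for small $r$, only small neighborhoods of the junctions contribute to $\Omega_\ell(r)$.

Near one of them, use (M4) to write the flow as $\dot x=\lambda_2x$, $\dot y=\lambda_1y$. This changes radii and areas by bounded factors. The points outside the clusters form finitely many flow lines issuing from the origin, which we call separatrices.

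Each separatrix is half of the $y$-axis, or a curve $y=\gamma|x|^\Lambda$ on one side of that axis. Each sector between consecutive separatrices lies in one cluster. A ball that meets three clusters meets two separatrices. Its center therefore lies in a box
$$
|x|\le Cr^{1/\Lambda},\qquad|y|\le Cr .
$$
So the contribution is always $O(r^{1+1/\Lambda})$.

*2. The first case.* If $\Lambda=1$, the sectors are cones. Each fills a fixed fraction of every $r$-ball centered in $B(0,r/2)$, so the contribution is $\asymp r^2$.

Now suppose that more than $\ell$ clusters meet $\{x>0\}$. Take a small constant $c_1$ and a center with $c_1r^{1/\Lambda}\le x\le2c_1r^{1/\Lambda}$ and $|y|\le r/4$. Its $r$-ball contains $[x,x+c_1r]\times[-r/2,r/2]$. Every sector meeting $\{x>0\}$ has vertical thickness $\asymp r$ in this rectangle. So the contribution is $\succeq r^{1+1/\Lambda}$.

*3. The other cases.* Suppose that $\Lambda>1$ and $k_1\le\ell$. A contributing ball must meet both sides, so its center lies in $B(0,Cr)$. Conversely, every $r$-ball centered in $B(0,r/2)$ contains $B(0,r/2)$.

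In a ball around the origin with radius of order $r$, a sector that contains or borders half of the $y$-axis has area $\asymp r^2$. Every other sector has area $\asymp r^{1+\Lambda}$. The contribution has the order of the $(\ell+1)$-th largest cluster area in such a ball. This is $r^2$ if $\ell<k_0$, and $r^{1+\Lambda}$ otherwise.

The statement about $R_n^*$ follows from Theorem 7. ∎

Note that $1+1/\Lambda=\sigma/\lambda_1$ and $1+\Lambda=\sigma/\lambda_*$. The next section shows that both occur, so neither bound in part 2 of Theorem 4 can be improved in general.

## 5. An Example

**Theorem 10.** *Let $d\ge2$, let $k$ be a positive multiple of four, and let $\Lambda>1$. There is a density with $k$ modes and bounded derivatives of all orders, satisfying (A), for which $R_n^*=n^{-\kappa_\ell/2+o(1)}$ with*
$$
\kappa_\ell=\begin{cases}1&\ell=1,\\ 1+1/\Lambda&2\le\ell\le k/2,\\ 1+\Lambda&k/2<\ell<k.\end{cases}
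$$

**Proof.** First let $d=2$, with polar coordinates $(t,\vartheta)$. Let $\phi(t)>0$ be smooth, equal to $1+t^2$ for $t\le1/4$, and Gaussian in the tail. Require $\phi'>0$ on $(0,1)$, $\phi''(1)<0$ and $\phi'<0$ on $(1,\infty)$.

Let $\xi(t)$ be a smooth cutoff supported in $(1/2,3/2)$ and equal to one near $t=1$. Let $w(t)$ be smooth and non-decreasing, equal to $1/\Lambda$ near zero and to one for $t\ge1/4$. For small $\delta>0$ put
$$
p\ \propto\ \phi(t)\bigl(1+\delta\,\xi(t)\cos k\vartheta\bigr)-\bigl(1-w(t)\bigr)x^2,
$$
and take $t_0<p(0)$.

The radial derivative is positive for $0<t<1$ and negative for $t>1$. So the critical points are a minimum at the origin, together with $k$ modes and $k$ saddles that alternate on the unit circle. They are non-degenerate. The unstable manifolds of the saddles are arcs of the circle ending at modes, so (A) holds.

All points of the open unit disc flow backward to the origin, which therefore touches all $k$ clusters. Near the origin $p\propto1+x^2/\Lambda+y^2$. By symmetry the $y$-axis is invariant, so it contains the fast curve. Since four divides $k$, this curve ends at two modes. Each open half-plane contains $k/2-1$ further modes. Thus $k_0=2$ and $k_1=k/2+1$.

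Theorem 9 gives the result for $\ell\ge2$. For $\ell=1$, use Theorem 7 and the second remark after Theorem 4.

For $d>2$, multiply by a standard Gaussian density in the other coordinates. The flow of $\nabla\log p$ has the same flow lines as that of $\nabla p$, and it splits as a product. So (A) still holds, the clusters are $\mathcal C_j\times\mathbb R^{d-2}$, and the exponent of $\Omega_\ell$ is unchanged. ∎

For large $\Lambda$, listing half of all the clusters barely improves on the rate $n^{-1/2}$ of a single label. One more label gives the rate $n^{-(1+\Lambda)/2}$. Since $k$ is arbitrary, no list size guarantees a fixed gain in the exponent, even in the plane.

## 6. Conclusion

For Morse–Smale densities, giving points several labels does reduce the risk of mode clustering without a low noise condition. The gain is governed by the critical points at which many clusters meet. If the lists are long enough to cover each such point, the risk is exponentially small on the whole level set. If they are not, the risk is polynomial, and the gain over one label can be arbitrarily small.

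Some questions are not settled here. For $d\ge3$, when (F) fails, Theorem 7 still characterizes the rate for smooth densities, but we only have two-sided bounds on the exponent of the overlap. With three derivatives, we proved sharpness only under the conditions of Theorem 8. We have not treated the tails outside $\mathcal K$, densities without transversality, a growing dimension, or the discretization error of the mean shift algorithm.
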